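\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator\acosh{acosh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hr}{\mathbb{H}_r}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dwc}{D_{\mathrm{wc}}}

\begin{document}

\title{A Short Proof of the Precision Tradeoff for Hyperbolic Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trees embed almost isometrically in hyperbolic space, but the coordinates can be expensive to store. De Sa, Gu, R\'e and Sala showed that a tree with maximum degree $\Delta$ and longest path $\ell$ embeds in $r$ dimensions with distortion $1+\eps$ using $O(\frac{\ell}{\eps}(1+\frac{\log\Delta}{r}))$ bits per component. They also gave a matching lower bound for one family of trees in the plane. We derive both bounds directly from the distance formula of the hyperboloid model. For the upper bound, adding two instances of the formula gives a linear recurrence that controls every path. For the lower bound, one Euclidean packing argument suffices. It shows that, for small $\eps$, the tradeoff is tight in every dimension and for every tree other than a path.
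\end{abstract}

\section{Introduction}

Hyperbolic space is a popular home for hierarchical data because very few dimensions suffice to represent a tree. Sarkar~\cite{sarkar} showed that two are enough for any prescribed distortion $1+\eps$, provided that the edges are stretched. Stretching pushes points toward the boundary of the Poincar\'e ball, where they take many bits to write down. De Sa, Gu, R\'e and Sala~\cite{dgrs} determined this cost and showed how extra dimensions reduce it. This tradeoff, which gives their paper its title, consists of an upper bound (their Proposition~3.1) and a lower bound (their Lemma~D.1). It is the theorem we reprove.\footnote{That paper also treats multidimensional scaling, which we do not revisit, and principal geodesic analysis. Its introduction singles out the recovery guarantee for the latter as the main technical result, so Appendix~\ref{app:pga} gives a short proof of the convexity lemma behind that guarantee as well.}

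We start with the upper bound. The construction only controls the angle between edges that share a node, and one has to show that a long path cannot curl back toward its start. The proof in~\cite{dgrs} imports this from Sarkar's analysis by cones, and imports a bound on spherical codes to choose the angles. Other proofs that such paths make steady progress use separating hyperplanes, a comparison theorem, or Gromov hyperbolicity; we discuss them in Appendix~\ref{app:related}. We need none of these tools. The hyperbolic cosine of the distance from the start of the path is a \emph{linear} function on the hyperboloid. We add its values at the two neighbors of a node, apply Cauchy--Schwarz, and find that it grows geometrically.

We then turn to the lower bound. The proof in~\cite{dgrs} equalizes the edges of a star, estimates Poincar\'e distances at small angles, and repeats the calculation for long chains. We observe that the neighbors of one node, written in hyperboloid coordinates, form a Euclidean packing. This bounds the scale of the whole embedding from below, and the factor $\ell$ then comes from the triangle inequality.

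Both proofs are self-contained and give explicit constants. The upper bound applies to the construction of~\cite{dgrs} itself.

\section{Background}

We fix a model of hyperbolic space and recall how quality and cost are measured. Logarithms are natural unless a base is shown.

\paragraph*{Hyperbolic spaces}
For $r\ge2$, the hyperboloid model of $\Hr$ consists of the points $x=(x_0,\vec x)\in\R\times\R^r$ with $x_0=\sqrt{1+\|\vec x\|^2}$. Its metric is defined by
\begin{equation}\label{eq:dist}
\cosh d_H(x,y)=x_0y_0-\langle\vec x,\vec y\rangle .
\end{equation}
A point at distance $t>0$ from the origin $O=(1,0)$ has the form $(\cosh t,\,u\sinh t)$ for a unit vector $u$, its \emph{direction}. Any point $x$ can be moved to $O$ by an isometry, and this lets us speak of directions as seen from $x$. They are determined up to a common orthogonal map.

\paragraph*{Embeddings and distortion}
Throughout, $T$ is a finite tree with unit edges, metric $d_T$, maximum degree $\Delta$, and longest path of length $\ell\ge1$. An embedding $f:T\to\Hr$ has worst-case distortion $\Dwc(f)\le1+\eps$ if, for some $s>0$ and all nodes $a,b$,
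\begin{equation}\label{eq:distortion}
s\,d_T(a,b)\le d_H(f(a),f(b))\le(1+\eps)\,s\,d_T(a,b).
\end{equation}

\paragraph*{Precision}
In the Poincar\'e ball, the point $(\cosh t,u\sinh t)$ has coordinates $z=u\tanh(t/2)$. Following~\cite{dgrs}, we charge $\log_2\frac1{1-\|z\|}$ bits per component for this point, which is what it takes to tell $z$ from the boundary. The \emph{precision} $P(f)$ is the largest charge over the nodes. Since $\frac1{1-\|z\|}=\frac{e^t+1}{2}$ lies between $e^{t/2}$ and $e^t$,
\begin{equation}\label{eq:bits}
\tfrac12R(f)\le P(f)\le2R(f),\qquad\text{where } R(f)=\max_a d_H(O,f(a)).
\end{equation}
Appendix~\ref{app:rounding} relates this measure to actual rounding.

\section{Combinatorial Constructions}

We recall the construction, bound its distortion by a recurrence, and then state the two sides of the tradeoff.

\subsection{The Construction}

Call a set of unit vectors in $\R^r$ a \emph{$\delta$-code} if its pairwise Euclidean distances are at least $\delta$, where $0<\delta\le2$. Algorithm~\ref{alg} is Sarkar's construction as generalized in~\cite{dgrs}. We leave the choice of codes free.

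\begin{algorithm}[h]
\caption{The combinatorial construction in $\Hr$ \cite{sarkar,dgrs}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Rooted tree $T$, edge length $\tau$, separation $\delta$
\STATE Put the root at $O$
\FOR{each node $a$, parents before children}
\STATE Move $f(a)$ to $O$ by an isometry
\STATE Take a $\delta$-code of size $\deg(a)$; if $a$ has a parent, rotate the code so that one vector points to it
\STATE Put the children of $a$ at distance $\tau$, one in each unused direction of the code
\STATE Undo the isometry
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use just two properties of the output. Every edge has length $\tau$, and the directions from a node to any two of its neighbors are at least $\delta$ apart.

\subsection{Analyzing the Construction}

How much length can a path lose by turning? The loss per edge is bounded in terms of $\delta$ alone.

\begin{lemma}\label{lem:path}
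Let $L=2\log(4/\delta)$ and $\tau\ge L$. Suppose that consecutive points of $p_0,\dots,p_k\in\Hr$ are at distance $\tau$, and that for $0<i<k$ the directions from $p_i$ to $p_{i-1}$ and $p_{i+1}$ are at least $\delta$ apart. Then
\[
k(\tau-L)\le d_H(p_0,p_k)\le k\tau .
\]
\end{lemma}

\begin{proof}
The right inequality is the triangle inequality. For the left one, put
\[
c_i=\cosh d_H(p_0,p_i),\qquad q=e^{\tau-L}=\delta^2e^\tau/16\ge1 .
\]
Fix $0<i<k$ and move $p_i$ to $O$. Then $p_0=(c_i,w)$ with $\|w\|\le c_i$. The directions $u,v$ of $p_{i-1},p_{i+1}$ satisfy $\|u+v\|\le\sqrt{4-\delta^2}\le2-\delta^2/4$. Adding two instances of~\eqref{eq:dist}, and using Cauchy--Schwarz and $\sinh\tau\le\cosh\tau$, gives
\begin{equation}\label{eq:rec}
c_{i-1}+c_{i+1}=2c_i\cosh\tau-\langle w,u+v\rangle\sinh\tau\ \ge\ \frac{\delta^2}{4}\,c_i\cosh\tau\ \ge\ 2qc_i .
\end{equation}
Now $c_0=1$ and $c_1=\cosh\tau\ge qc_0$. If $c_i\ge qc_{i-1}$, then $c_{i-1}\le c_i\le qc_i$, so~\eqref{eq:rec} gives $c_{i+1}\ge qc_i$. By induction, $e^{d_H(p_0,p_k)}\ge c_k\ge q^k$.
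\end{proof}

Since $L$ does not depend on $\tau$, the relative loss $L/\tau$ can be made as small as we like by lengthening the edges. By~\eqref{eq:bits}, we pay for this in precision.

\subsection{Trading Precision for Dimension}

The dimension enters only through the size of $\delta$. A greedy choice achieves $\delta=\Delta^{-1/(r-1)}$, and this yields Proposition~3.1 of~\cite{dgrs}.

\begin{proposition}\label{prop:upper}
Let $r\ge2$, $\eps>0$ and $\delta=\Delta^{-1/(r-1)}$. There is a $\delta$-code of size $\Delta$ in $\R^r$. With any choice of $\delta$-codes and $\tau=2\frac{1+\eps}{\eps}\log\frac4\delta$, Algorithm~\ref{alg} returns an embedding with
\[
\Dwc(f)\le1+\eps,\qquad P(f)\le4\ell\,\frac{1+\eps}{\eps}\left(\log4+\frac{\log\Delta}{r-1}\right).
\]
For bounded $\eps$, the precision is thus $O(\frac1\eps\frac\ell r\log\Delta)$ when $r\le\log\Delta+1$, and $O(\frac\ell\eps)$ when $r>\log\Delta+1$.
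\end{proposition}

No other construction does better by more than a constant factor. The neighbors of a node of degree $\Delta$ have to be nearly twice as far from each other as from that node, and there is room for this only at a large scale.

\begin{proposition}\label{prop:lower}
Let $\Delta\ge3$, $r\ge2$, $\eps>0$ and $K=\max\{2/\sqrt3,\ \Delta^{1/r}-1\}$. Every embedding $f:T\to\Hr$ with $\Dwc(f)\le1+\eps$ satisfies
\[
P(f)\ge\frac{\ell}{4\eps}\log\frac{K}{1+\eps}.
\]
In particular, if $(1+\eps)^2\le K$, then $P(f)\ge\frac{\ell}{104\,\eps}\left(1+\frac{\log\Delta}{r}\right)$.
\end{proposition}

The condition $(1+\eps)^2\le K$ holds whenever $\eps\le0.07$. It also holds for any fixed $\eps$ and $r$ once $\Delta$ is large.\footnote{A restriction on $\eps$ is implicit in~\cite{dgrs} and cannot be dropped. Three chains drawn as Euclidean rays at $120^\circ$ have distortion $2/\sqrt3$, and this drawing can be shrunk into an arbitrarily small neighborhood of $O$.} Taking $r=2$ gives the bound $\Omega(\frac\ell\eps\log\Delta)$, which Lemma~D.1 of~\cite{dgrs} derives for $\Delta$ equal chains joined at a root. Both propositions are proved in Appendix~\ref{app:proofs}. To summarize:
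\begin{itemize}
\item Directions that are $\delta$ apart lose at most $2\log(4/\delta)$ per edge, in any dimension.
\item A single node of degree $\Delta$ forces a large scale on the entire embedding.
\item For $\eps\le0.07$, the optimal precision of every tree with $\Delta\ge3$ is $\Theta\big(\frac\ell\eps(1+\frac{\log\Delta}r)\big)$, with absolute constants.
\end{itemize}

\section{Conclusion and Future Work}

The tradeoff between precision and dimension follows from one recurrence and from comparing volumes of Euclidean balls. For small $\eps$, the only features of an unweighted tree that affect the order of its precision are its diameter and its maximum degree. We have not optimized the constants. It would be useful to do so, and to find an equally tight description for weighted trees.

\appendix

\section{Glossary of Symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
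\midrule
$\Hr$, $O$, $d_H$ & hyperbolic space of dimension $r$, its origin, its metric\\
$T$, $\Delta$, $\ell$ & the tree, its maximum degree, its diameter\\
$\Dwc(f)$, $P(f)$, $R(f)$ & distortion, precision and radius of an embedding\\
$\tau$, $\delta$ & edge length and separation of directions in Algorithm~\ref{alg}\\
$L$ & the bound $2\log(4/\delta)$ on the loss per edge\\
$s$ & the scale in~\eqref{eq:distortion}\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}\label{app:related}

The planar construction and the idea of scaling by $\frac{1+\eps}{\eps}$ are due to Sarkar~\cite{sarkar}. The extension to $\Hr$, the measure of precision, and the tradeoff are due to De Sa et al.~\cite{dgrs}. Their upper bound takes a spherical code from an estimate in~\cite{jjp}, converts it to disjoint cones, and appeals to Sarkar for the distortion. Van Spengler and Mettes~\cite{sm} rely on this bound and improve the codes numerically. Rawal and Vishwanath~\cite{rv} apply the construction to learning. They also prove a lower bound on curvature for Galton--Watson trees, with constants that depend on the distortion and the dimension. Putinar and Vishwakarma~\cite{pv} use the hyperboloid formula to study scaling for a different tree embedding, obtained by matrix completion.

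Statements like Lemma~\ref{lem:path} are classical: a broken geodesic with long edges and angles bounded below is a quasi-geodesic. Kapovich and Liu~\cite[Proposition~7.2]{kl} show that the bisectors of consecutive edges stay apart, and then count the bisectors that a geodesic must cross. DeBlois, Einstein and Victor~\cite{dev} treat a class of planar paths using families of disjoint geodesics. Vereecke~\cite[Proposition~8]{ver} reduces to an equiangular path by a discrete Schur comparison theorem, and then diagonalizes a M\"obius transformation.

The closest argument to ours is the local-to-global induction for chains in Gromov hyperbolic spaces~\cite{gromov,gh}. It too shows that a path which is moving away from its start keeps doing so, and it works in far more general spaces. To use it here, one must first prove the four-point inequality for $\Hr$ and convert the angle condition to a bound on Gromov products. The single line~\eqref{eq:rec} replaces both steps. That line is a discrete form of the familiar identity $(\cosh d)''=\cosh d$ for the distance from a fixed point along a geodesic. We are not aware of its earlier use for this problem.

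Our packing arguments are standard. The greedy code is the Gilbert--Varshamov argument, and the three-point estimate is the usual simplex bound. The idea of extracting a lower bound from a crowded node comes from~\cite{dgrs}. Inequality~\eqref{eq:gans} also appears there, in the perturbation analysis of multidimensional scaling. Our contribution to the lower bound is to combine them.

\section{Combinatorial Construction Proofs}\label{app:proofs}

\paragraph{The lower bound}
We bound the scale at one node and then apply it to a longest path.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $s$ be as in~\eqref{eq:distortion}. Isometries do not change $s$, so while bounding it we may suppose that a node of degree $\Delta$ lies at $O$. Its neighbors are within distance $(1+\eps)s$ of $O$ and at least $2s$ from one another. By~\eqref{eq:dist}, any $x,y\in\Hr$ satisfy
\begin{equation}\label{eq:gans}
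\|\vec x-\vec y\|^2=(x_0-y_0)^2+2\cosh d_H(x,y)-2\ \ge\ 4\sinh^2\frac{d_H(x,y)}2 .
\end{equation}
Hence the map $x\mapsto\vec x/\sinh s$ sends the neighbors to vectors $v_1,\dots,v_\Delta\in\R^r$ that are pairwise at least $2$ apart and have norm at most
\[
\kappa=\frac{\sinh((1+\eps)s)}{\sinh s}=e^{\eps s}\,\frac{1-e^{-2(1+\eps)s}}{1-e^{-2s}}\le(1+\eps)e^{\eps s}.
\]
The last step holds because $1-e^{-t}$ is concave and vanishes at $0$.

The open unit balls around the $v_j$ are disjoint and lie in a ball of radius $\kappa+1$, so $\Delta\le(\kappa+1)^r$. The first three vectors also give
\[
12\le\sum_{i<j\le3}\|v_i-v_j\|^2=3\sum_{i\le3}\|v_i\|^2-\|v_1+v_2+v_3\|^2\le9\kappa^2 .
\]
Together these say that $\kappa\ge K$, and therefore $s\ge\frac1\eps\log\frac K{1+\eps}$.

Now return to the original position of $f$. The ends of a longest path are at least $\ell s$ apart, so $R(f)\ge\ell s/2$. By~\eqref{eq:bits}, $P(f)\ge\ell s/4$, which is the first claim.

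If $(1+\eps)^2\le K$, the first claim gives $P(f)\ge\frac{\ell}{8\eps}\log K$. Since $\Delta^{1/r}\le2K$ and $\log K\ge\log(2/\sqrt3)>0.143$, we have $1+\frac{\log\Delta}r\le1+\log2+\log K\le13\log K$. This gives the second claim.
\end{proof}

\paragraph{The upper bound}
It remains to find the code and substitute into Lemma~\ref{lem:path}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
In $\R^{r-1}$, a ball of radius $\delta$ has $1/\Delta$ times the volume of the unit ball. Fewer than $\Delta$ such balls cannot cover the unit ball, so we can choose $\Delta$ points in it, one at a time, with pairwise distances at least $\delta$. The lift $y\mapsto(y,\sqrt{1-\|y\|^2})$ does not decrease distances, so it turns them into a $\delta$-code in $\R^r$. Subsets of this code serve for nodes of smaller degree.

With $L=2\log(4/\delta)$ we have $\tau=\frac{1+\eps}{\eps}L$, that is, $\tau=(1+\eps)(\tau-L)$. Lemma~\ref{lem:path}, applied to the path between any two nodes, gives~\eqref{eq:distortion} with $s=\tau-L$. Every node is within distance $\ell\tau$ of the root, so $P(f)\le2\ell\tau$ by~\eqref{eq:bits}. This is the stated bound. The two regimes are $\frac{\log\Delta}{r-1}\ge1$ and $\frac{\log\Delta}{r-1}<1$, and in the first we use $r-1\ge r/2$.
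\end{proof}

The proposition covers the placements analyzed in~\cite{dgrs}. Equally spaced points on a circle have separation at least $4/\Delta$. A spherical code with angle $\theta=\arcsin\delta$ has separation $2\sin(\theta/2)\ge\delta$. The Hadamard code has separation $\sqrt2\ge\delta$.

\paragraph{Weighted trees}
The recurrence also allows unequal lengths $\tau_i=d_H(p_{i-1},p_i)\ge L$. Put $q_i=e^{\tau_i-L}\ge1$. In the notation of Lemma~\ref{lem:path},
\[
c_{i+1}=c_i\cosh\tau_{i+1}-\langle w,v\rangle\sinh\tau_{i+1}\ge\tfrac12e^{\tau_{i+1}}\big(c_i-\langle w,v\rangle\big),
\]
and likewise $c_{i-1}\ge\frac12e^{\tau_i}(c_i-\langle w,u\rangle)$. Therefore
\[
\frac{c_{i-1}}{q_i}+\frac{c_{i+1}}{q_{i+1}}\ge\frac8{\delta^2}\big(2c_i-\langle w,u+v\rangle\big)\ge2c_i .
\]
The same induction gives $c_{i+1}\ge q_{i+1}c_i$, so $d_H(p_0,p_k)\ge\sum_i(\tau_i-L)$. A weighted tree thus has distortion at most $1+\eps$ once its shortest edge is scaled to length $\frac{1+\eps}{\eps}L$.

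\section{Low-Level Rounding Details}\label{app:rounding}

The tradeoff is stated in terms of $P(f)$. Here we check that rounding at this order of precision preserves the distortion.

Let $\eps\le1$, take $f$ from Proposition~\ref{prop:upper}, and put $R=R(f)$ and $B=\lceil\log_2(16e^R)\rceil$. Round each Poincar\'e coordinate toward zero to a multiple of $2^{-B}/\sqrt r$. Each point moves by at most $2^{-B}$ in Euclidean distance, and its norm does not increase. Along the segment it travels, the Poincar\'e length element $2\|dz\|/(1-\|z\|^2)$ is at most $2e^R\|dz\|$. So it moves by at most $1/8$ in $d_H$. Distinct nodes were at least $\tau-L=L/\eps\ge1/\eps$ apart, and hence the new distortion is at most
\[
(1+\eps)\,\frac{1+\eps/4}{1-\eps/4}\le1+3\eps .
\]
Starting from $\eps/3$ restores $1+\eps$.

A rounded point is described by $r$ integers $m_j$ whose root mean square is at most $2^B$. By concavity, the average of $\log_2(1+|m_j|)$ is at most $B+1$. A self-delimiting binary encoding therefore stores the point in $O(rB)$ bits, or $O(B)$ per component.

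Conversely, if the coordinates of a point $z$ in the open unit ball are multiples of $2^{-b}$, then $2(1-\|z\|)\ge1-\|z\|^2\ge4^{-b}$. An embedding stored with $b$ binary places thus has $P(f)\le2b+1$, so Proposition~\ref{prop:lower} also bounds $b$ from below.

\section{Proof of the Convexity Lemma for PGA}\label{app:pga}

This appendix is independent of the tradeoff. In~\cite{dgrs}, principal geodesic analysis (PGA) is reduced to minimizing, over unit vectors $u$, the loss
\[
F(u)=\frac14\sum_i\acosh^2\big(1+\rho_i(u)\big),\qquad\rho_i(u)=\|w_i\|^2-\langle w_i,u\rangle^2,
\]
where the $w_i\in\R^r$ are rescaled data points. Their recovery guarantee rests on their Lemma~4.3, stated next. We differentiate along great circles as they do, and shorten the calculation by doing so implicitly.

\begin{lemma}
If $\acosh^2(1+\rho_i(u))<\min(1,\|w_i\|^2/3)$ for all $i$, then $F$ is locally convex on the sphere at $u$.
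\end{lemma}

\begin{proof}
The function $\acosh^2(1+\rho)$ inverts the power series $\cosh\sqrt y-1=y/2+\cdots$, so it is smooth on $[0,\infty)$ with derivative $2$ at $0$. It therefore suffices to show that each term of $F$ has positive second derivative at $u$ along every unit-speed great circle.

Drop the index, and put $p=\langle w,u\rangle$ and $t=\acosh(1+\rho)$. Then $p''=-p$, and $p'^2\le\rho$ because $u,u'$ are orthonormal. If $\rho=0$, then $p'=0$ and $(t^2)''=2\rho''=4\|w\|^2>0$. Otherwise, differentiating $\cosh t=1+\|w\|^2-p^2$ gives
\[
t'\sinh t=-2pp',\qquad t''\sinh t+t'^2\cosh t=2p^2-2p'^2 .
\]
Since $\sinh^2t\ge2\rho$, the first identity gives $t'^2\le2p^2$. Since $\cosh t-\frac{\sinh t}t\le\rho$, the second gives
\[
\frac{\sinh t}{2t}\,(t^2)''=2p^2-2p'^2-\Big(\cosh t-\frac{\sinh t}t\Big)t'^2\ \ge\ 2\big(p^2(1-\rho)-\rho\big).
\]
As $t<1$, we have $\rho=\cosh t-1\le\frac35t^2$. The hypothesis then yields $\rho<\frac35$ and $\rho<\|w\|^2/5$, and the latter means $p^2>4\rho$. Hence $p^2(1-\rho)>\frac85\rho>\rho$, so $(t^2)''>0$.
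\end{proof}

\end{document}
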